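# How much negative curvature survives in shallow sigmoid networks of finite width?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden layer of a neural network induces a Riemannian metric on input space. Zavatone-Veth et al. found that its curvature is negative in solvable examples of infinitely wide random networks, and suggested that this is an inductive bias. Here, we ask how far the observation extends to one layer of $n$ tanh, logistic or erf units whose weights need not be random. For planar inputs and any weights spanning the plane, the integral of the Ricci scalar over input space lies between $-2\pi(n-2)$ and $0$. In every input dimension $2\le d<n$, scaling generic weights and biases to infinity condenses the curvature into point masses of equal size and both signs. In this limit the total is again nonpositive, but the positive part is at least $(n-d+1)/(n-d+5)$ times the negative part. This lower bound is sharp for $d=2$ and for $n=d+1$. Outside this limit, the sign law fails in every dimension $d\ge3$: already $d+1$ units can have positive total curvature.

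## 1. Introduction

Negatively curved spaces are a popular hand-designed prior for representation learning. It is therefore natural to ask whether ordinary networks favor negative curvature of their own accord. Zavatone-Veth et al. (2025) gave evidence that they might. They computed the metric induced by an infinitely wide Gaussian layer, and found a nonpositive Ricci scalar for each activation they could solve. At finite width the picture was less clear. One of their three-unit examples is positively curved on a disc, and they found the curvature of trained networks difficult to interpret. Other related work is reviewed in Appendix A.

In this work, we study how much of this preference is imposed by the architecture. We seek statements that hold for all weights, or for almost all, since these constrain what any training procedure can produce.

Our contributions are the following. First, in §3, we prove that a sigmoid layer on the plane never has positive total curvature, and we compute the total exactly for generic weights. Then, in §4, we locate all of the curvature of a generic saturated layer in any dimension. This yields a lower bound on its positive curvature: at large width, the positive and negative parts agree to leading order. Finally, in §5, we construct networks with positive total curvature in every dimension $d\ge3$.

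## 2. Preliminaries

We consider the feature map $\Phi_j(x)=\phi(z_j)$ with $z_j=w_j\cdot x+b_j$, for $j=1,\dots,n$ and $x\in\mathbb R^d$. We always assume that the weights span $\mathbb R^d$. The pullback of the Euclidean metric is

$$g=\sum_{j=1}^n a_j\,w_jw_j^\top,\qquad a_j=\phi'(z_j)^2. \tag{1}$$

A *standard sigmoid* is one of $\tanh t$, $(1+e^{-t})^{-1}$ and $\operatorname{erf}(t/\sqrt2)$. Each satisfies

$$\phi'=e^{-U},\qquad U\text{ smooth and even},\qquad U'(t)\sim\gamma t^p\ \ (t\to+\infty) \tag{2}$$

for some $\gamma>0$ and $p\ge0$. We write $\ell=\phi(\infty)-\phi(-\infty)$. Since $\phi'$ is even, replacing $(w_j,b_j)$ by $(-w_j,-b_j)$ does not change $g$.

Let $R$ be the Ricci scalar, $R_\pm=\max(\pm R,0)$, and $dV=\sqrt{\det g}\,dx$. We study

$$S_\pm=\int_{\mathbb R^d}R_\pm\,dV,\qquad S=S_+-S_-,$$

and call $S$ the *total curvature*. If $n=d$, then $\Phi$ is a change of coordinates and $R=0$.

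Our normalization differs from that of Zavatone-Veth et al. in two ways, neither of which affects signs or ratios. They scale $\Phi$ by $n^{-1/2}$, which multiplies $R\,dV$ by $n^{1-d/2}$. Their general formulas for $R$ are also three times the standard Ricci scalar, owing to the sign of the quadratic Christoffel terms in their Appendix C. We derive the formula we need in Appendix B.

## 3. Total curvature for two-dimensional inputs

We begin with $d=2$. This case also covers the surface traced in feature space by a planar slice through a higher-dimensional input space.

The answer depends on which unit is least saturated far from the origin. Discard zero weights, and keep one shortest vector from each class of parallel weights. Let $n_0\le n$ vectors remain, and for these put

$$h_j(\theta)=|w_j\cdot(\cos\theta,\sin\theta)|,\qquad \theta\in\mathbb R/\pi\mathbb Z .$$

An angle is a *tie* if the set $T$ of indices minimizing $h_j(\theta)$ has at least two elements. Let $m$ be the number of ties, and let $m^*$ be the sum of $|T|-1$ over the ties. Define

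$$\tau=2n_0-2-m,\qquad \tau^*=2n_0-2-m^*.$$

**Theorem 1.** *Let $d=2$ and let $\phi$ be a standard sigmoid. For all weights spanning the plane and all biases, $S_\pm$ are finite and*

$$-2\pi(n-2)\le-2\pi\tau\le S\le-2\pi\tau^*\le0 .$$

*In particular, $S=-2\pi\tau$ if every tie involves only two units. Each of the values $0,-2\pi,\dots,-2\pi(n-2)$ is attained with pairwise nonparallel weights.*

The proof is in Appendix C. On the open dense set where no two weights are parallel and no tie is triple, $\tau$ is locally constant. There, training can move curvature around but cannot change its total. Monotonicity of the activation would not be enough for the sign law. For $\phi(t)=e^t$ and three weights summing to zero, formula (B.2) below gives $R>0$ everywhere.

For independent isotropic Gaussian weights of equal variance, we show in Appendix C.4 that

$$\mathbb E S=-\big(2-\sqrt2+o(1)\big)\,2\pi n. \tag{3}$$

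On average, a wide network therefore starts with about 59% of the most negative total that any weights can achieve.

## 4. Curvature of saturated networks

We now take $n>d\ge2$, replace every $(w_j,b_j)$ by $(\lambda w_j,\lambda b_j)$, and let the gain $\lambda$ tend to infinity. The symbols $z_j$ continue to denote the preactivations at $\lambda=1$.

For a set $I$ of $d-2$ units, let $P_I=\{x:z_l=0\text{ for }l\in I\}$. We call the parameters *generic* if the following hold for every $I$.

- **(G1)** Any $d$ weights are linearly independent. In particular, $P_I$ is a plane.
- **(G2)** For distinct $i,j,k\notin I$ and any signs, the gradients of $\pm z_i,\pm z_j,\pm z_k$ along $P_I$ are affinely independent.
- **(G3)** If three of the $|z_j|$ with $j\notin I$ agree at a point of $P_I$, their common value is nonzero and is not shared by a fourth.

The first two conditions exclude a proper algebraic set of weights. Given these, the third excludes finitely many hyperplanes of biases.

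### 4.1 Where the curvature goes

A *junction* is a point of some $P_I$ at which $\min_{j\notin I}|z_j|$ is attained three times. By (G2), the gradients $u_1,u_2,u_3$ of these three functions $|z_j|$ along $P_I$ satisfy a unique relation

$$\beta_1u_1+\beta_2u_2+\beta_3u_3=0,\qquad \beta_1+\beta_2+\beta_3=1 .$$

No $\beta_j$ vanishes, by (G1). Let $\mathcal J_+$ and $\mathcal J_-$ be the finite sets of junctions at which $\beta_1\beta_2\beta_3$ is positive and negative, respectively.

**Theorem 2.** *Let $n>d\ge2$, let $\phi$ satisfy (2), and let the parameters be generic. As $\lambda\to\infty$,*

$$R_\pm\,dV\longrightarrow\pi\ell^{d-2}\sum_{x\in\mathcal J_\pm}\delta_x$$

*when integrated against any bounded continuous function.*

In the same limit, the volume $dV$ concentrates at the points where $d$ preactivations vanish (Appendix D.2). None of these is a junction. Thus, in a saturated network, curvature and volume accumulate in different places.

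### 4.2 A lower bound on positive curvature

Counting junctions gives our main lower bound. Let $\tau_I$ be the integer $\tau$ of §3 for the units outside $I$, restricted to $P_I$. It satisfies $0\le\tau_I\le n-d$.

**Theorem 3.** *Under the assumptions of Theorem 2,*

$$\lim_{\lambda\to\infty}S_+\ \ge\ \pi\ell^{d-2}\binom n{d-2}\binom{n-d+1}2,\qquad \lim_{\lambda\to\infty}S=-2\pi\ell^{d-2}\sum_{|I|=d-2}\tau_I\le0 .$$

*Consequently,*

$$\frac{n-d+1}{n-d+5}\ \le\ \lim_{\lambda\to\infty}\frac{S_+}{S_-}\ \le\ 1 .$$

*Both lower bounds are equalities if $d=2$ and the weights have equal norms, or if $n=d+1$ and the weights sum to zero.*

We prove Theorems 2 and 3 in Appendix D. For fixed $d$, each sign carries curvature of order at least $n^d$, whereas the negative excess is $O(n^{d-1})$.

It follows that the order of limits matters for erf networks with Gaussian weights and biases. If the width is sent to infinity first, then $R\le0$ everywhere at every gain (Zavatone-Veth et al., 2025). If the gain is sent to infinity first, then almost surely the positive share of the absolute curvature tends to one half.

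## 5. Beyond saturation

Theorems 1 and 3 might suggest that $S\le0$ for every sigmoid layer. This holds only in the plane.

**Theorem 4.** *Let $d\ge3$ and let $\phi$ be a standard sigmoid.*

*(a) The network with the $d+1$ preactivations*

$$x_1,\ \dots,\ x_d,\quad (x_1+2x_2+4x_3)/8$$

*has finite $S_\pm$ and $S>0$.*

*(b) There is $c=c(d,\phi)>0$ such that, for all large $n$, some network of width at most $n$ has finite $S_\pm$ and $S\ge cn^d$.*

The proof, in Appendix E, rests on an exact formula for four bias-free units in three dimensions. The width in (a) is the least possible. The total in (b) exceeds, by a factor of order $n$, the magnitude of any total allowed by Theorem 3.

Condition (G3) cannot be dropped from Theorem 3. Without biases, changing the gain only rescales the input. Example (a) with $d=3$ therefore has $S>0$ at every gain. Likewise, the bias-free three-unit erf example of Zavatone-Veth et al. has $S_+=0$ at every gain.

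## 6. Discussion

We have shown that the negative curvature seen at infinite width has an exact counterpart at finite width. It holds for the total curvature of every planar sigmoid layer, and of generic saturated layers in any dimension. It cannot be strengthened to a pointwise statement, nor to negative curvature dominating by a fixed factor at large width, nor to all parameters in dimension three or more.

Our results have several limitations. The integrals extend over all of input space, and junctions may lie far from the data. Theorems 2 and 3 are limits at fixed parameters, and we give no uniform estimate of the gain needed to approach them. We do not know whether the lower bound is sharp when $d\ge3$ and $n>d+1$. Deep networks and ReLU-like activations also remain to be studied.

## Appendix A. Overview of related works

The closest work is that of Zavatone-Veth et al. (2025). They raised the question of negative curvature and expanded the finite-width curvature in minors of the weight matrix. Our (B.1) is a shorter expansion of the same kind. Curvature in wide random networks was studied earlier by Cho and Saul (2011), Poole et al. (2016) and Amari et al. (2018).

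Brandon et al. (2025) observed sharp curvature peaks away from class boundaries in tanh networks trained on toroidal inputs. Paiton et al. (2026) study the curvature of decision boundaries, and Seo (2027) that of the graph of a scalar output. These differ from the hidden-layer metric. We know of no earlier sign law or lower bound for the curvature of sigmoid layers with general finite weights.

Several of our tools come from elsewhere. The metric (1) is a Hessian metric, for which see Totaro (2004) and Amari and Armstrong (2014). In two dimensions, the curvature of such a metric has a classical expression as a $3\times3$ determinant (e.g., Janyszek and Mrugała, 1989), and (C.1) is a form of it. The bound $m^*\le2n_0-2$ is the cyclic case of the bound of Davenport and Schinzel (1965); see Sharir and Agarwal (1995). Curvature concentrating at the vertices of a piecewise-linear limit, and areas taking discrete values, both have precedents in tropical geometry (Bertrand et al., 2013; Mikhalkin, 2017).

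## Appendix B. The Ricci scalar of a shallow network

Put $D=\det g$ and $G_{ij}=w_i^\top g^{-1}w_j$. The projection onto the normal space of $\Phi$ has entries $\delta_{ij}-\phi'(z_i)\phi'(z_j)G_{ij}$, and $\nabla^2\Phi_j=\phi''(z_j)w_jw_j^\top$. The Gauss equation $R=|\operatorname{tr}\mathrm{II}|^2-|\mathrm{II}|^2$ therefore reads

$$R=\sum_{i,j}\big(\delta_{ij}-\phi'(z_i)\phi'(z_j)G_{ij}\big)\,\phi''(z_i)\phi''(z_j)\,(G_{ii}G_{jj}-G_{ij}^2).$$

The diagonal terms vanish. Also $\phi'(z_j)\phi''(z_j)=-U_j'a_j$, where $U'_j=U'(z_j)$.

For a set $A$ of units, write $a_A=\prod_{j\in A}a_j$. Let $M$ denote the determinant of the $d$ weights named in its subscript. The Cauchy–Binet formula gives $D=\sum_{|B|=d}M_B^2a_B$. Differentiating in $a_i$ and $a_j$, for $i\ne j$, gives

$$D\,a_ia_j(G_{ii}G_{jj}-G_{ij}^2)=\sum_{B\ni i,j}M_B^2a_B .$$

Applying Cauchy–Binet to $\det(g+ww^\top)-D=D\,w^\top g^{-1}w$ and polarizing gives $DG_{ij}=\sum_{|A|=d-1}M_{iA}M_{jA}a_A$. Hence

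$$R\sqrt D=-D^{-3/2}\sum_{i\ne j}U_i'U_j'\sum_{|A|=d-1}M_{iA}M_{jA}\,a_A\sum_{|B|=d,\ B\ni i,j}M_B^2\,a_B. \tag{B.1}$$

For $d=2$ this becomes

$$R\sqrt D=\frac{2}{D^{3/2}}\sum_{i<j<k}M_{ij}M_{jk}M_{ki}\,a_ia_ja_k\,\big(U_i'U_j'M_{ij}+U_j'U_k'M_{jk}+U_k'U_i'M_{ki}\big). \tag{B.2}$$

## Appendix C. Derivation of the planar sign law

### C.1 Curvature as hyperbolic area

Regard the nonzero weights as complex numbers, and define

$$\zeta(x)=\frac{\sum_ja_jw_j^2}{\sum_ja_j|w_j|^2}.$$

This point lies in the open unit disc, and in the convex hull $\Pi$ of the points $\zeta_j=w_j^2/|w_j|^2$. View the disc as the Klein model of the hyperbolic plane, with area form $\omega=(1-|q|^2)^{-3/2}dq_1\wedge dq_2$. Then $\Pi$ is an ideal polygon, so it has finite area.

Let $y_j=(|w_j|^2,w_j^2)\in\mathbb R^3$ and $Y=\sum_j a_jy_j=Y_0\cdot(1,\zeta)$. We have

$$4D=Y_0^2(1-|\zeta|^2),\qquad \det(Y,\partial_1Y,\partial_2Y)=Y_0^3\det d\zeta .$$

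The Vandermonde identity gives $\det(y_i,y_j,y_k)=-4M_{ij}M_{jk}M_{ki}$, and $\nabla a_j=-2U_j'a_jw_j$. By Cauchy–Binet, $\det(Y,\partial_1Y,\partial_2Y)$ is therefore $-16$ times the sum in (B.2). Thus

$$R\,dV=-\zeta^*\omega. \tag{C.1}$$

We use the following case of a theorem of Khovanskii (1991). Let $Q_1,\dots,Q_k$ be real polynomials on $\mathbb R^2$, and let $f_1,f_2$ be real polynomials in $e^{Q_1},\dots,e^{Q_k}$. Then the number of solutions of $f_1=f_2=0$ with nonzero Jacobian is bounded in terms of $k$ and the degrees alone.

For a standard sigmoid, the equation $\zeta(x)=q$ takes this form after clearing positive denominators. Regular values of $\zeta$ therefore have boundedly many preimages. By Sard's theorem and the area formula, $\int|R|\,dV<\infty$ and

$$S=-\int_\Pi\deg(q)\,\omega,\qquad \deg(q)=\sum_{\zeta(x)=q}\operatorname{sgn}\det d\zeta(x). \tag{C.2}$$

At a regular value $q$, the degree equals the winding number of $\theta\mapsto\zeta(re^{\mathrm i\theta})$ about $q$ for all large $r$.

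### C.2 Two ideal polygons

From now on, indices run over the $n_0$ retained weights. For $i\neq j$, the function $h_i-h_j$ has exactly two zeros in $\mathbb R/\pi\mathbb Z$, both simple, in the directions orthogonal to $w_i\pm w_j$. So there are finitely many ties. Away from them, we call the unique minimizing index the *leader*.

Where $h_j\ne0$ we have $\pm w_j=e^{\mathrm i\theta}(h_j+\mathrm ih_j')$, and so

$$\zeta_j=e^{2\mathrm i(\theta+\alpha_j)},\qquad \alpha_j=\arctan(h_j'/h_j).$$

At a tie, the common value is positive and the slopes $h_j'$ for $j\in T$ are distinct, because no two weights are parallel. List $T$ by decreasing slope. The first index leads just before the tie, and the last leads just after it. The points $\zeta_j$ appear in clockwise order.

As $\theta$ runs through $\mathbb R/\pi\mathbb Z$, define two closed polygons. At each tie, $\Gamma$ follows the chord from the first listed point to the last, while $\Gamma^*$ visits all the listed points in order. They have $m$ and $m^*$ edges, respectively.

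**Lemma 5.** *We have $0\le\tau^*\le\tau\le n_0-2$, and*

$$\int\operatorname{wind}(\Gamma,q)\,\omega=\pi\tau,\qquad\int\operatorname{wind}(\Gamma^*,q)\,\omega=\pi\tau^* .$$

*Proof.* An edge from $\zeta_i$ to $\zeta_j$ spans the clockwise angle $2(\alpha_i-\alpha_j)\in(0,2\pi)$. The hyperbolic triangle $(0,\zeta_i,\zeta_j)$ has two ideal vertices, so its signed area is $2(\alpha_i-\alpha_j)-\pi$.

Follow the leader's $\alpha$ through one period. It has derivative $-1$ between jumps. It jumps up by $\pi$ exactly $n_0$ times, since each $j$ leads near the unique zero of $h_j$. Its other jumps are the drops at ties. It returns to its initial value, so for either polygon the sum of $\alpha_i-\alpha_j$ over the edges is $(n_0-1)\pi$. Summing the triangle areas gives both integrals.

Every index leads somewhere, so $m^*\ge m\ge n_0$. It remains to show $m^*\le2n_0-2$. The vertices of $\Gamma^*$ form a cyclic word on $n_0$ letters with no equal neighbors. The letter $i$ occurs only in the arc $\{h_i\le h_j\}$, and $j$ only in the arc $\{h_j\le h_i\}$. At a common endpoint, the listing by slope respects the order of these arcs. Hence the word has no cyclic subsequence $i,j,i,j$.

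Such a word has length at most $2n_0-2$, by induction from the case $n_0=2$. Indeed, some letter occurs only once: if any letter repeats, take a letter strictly inside a shortest interval with equal ends. Delete it, and delete one of its neighbors if they coincide. This removes one letter and at most two positions, and preserves both properties. ∎

### C.3 The degree of $\zeta$

The inequalities of Theorem 1 follow from (C.2), Lemma 5 and the next lemma.

**Lemma 6.** *If $q$ is a regular value of $\zeta$ lying on no line through two of the $\zeta_j$, then*

$$2\operatorname{wind}(\Gamma^*,q)\le\deg(q)\le2\operatorname{wind}(\Gamma,q).$$

*Proof.* Collecting parallel units, write $g=\sum_j\bar a_j(w_j\cdot x)\,w_jw_j^\top$. Here $\bar a_j(t)$ is a finite sum of terms $\sigma^2\phi'(\sigma t+b)^2$ with $\sigma\ge1$, at least one of which has $\sigma=1$. The terms with $\sigma>1$ are negligible as $|t|\to\infty$, so (2) gives

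$$(\log\bar a_j)'(t)\sim-2\gamma\operatorname{sgn}(t)|t|^p .$$

Put $H_j=2\gamma h_j^{p+1}/(p+1)$. On the circle $x=re^{\mathrm i\theta}$, as $r\to\infty$,

$$r^{-p-1}\log\bar a_j\to-H_j,\qquad r^{-p-1}\partial_\theta\log\bar a_j\to-H_j' .$$

The first limit is uniform. The second is uniform wherever $h_j$ is bounded away from zero.

Write $\zeta=\sum_j\rho_j\zeta_j$, where the $\rho_j$ are proportional to $\bar a_j|w_j|^2$ and sum to one. Around the ties, choose disjoint closed windows so small that, in each window:

- every $h_j$ is positive;
- no index outside $T$ attains the minimum;
- the ranges of the $H'_j$ for $j\in T$ are disjoint.

Between windows, $\zeta$ converges uniformly to the leader's point. Inside a window, $\sum_{j\notin T}\rho_j\to0$ uniformly.

Fix a window. Choose a real affine function $L$ that vanishes at $q$ and at none of the listed points, and that is negative at the first listed point and positive at the last. The line $\{L=0\}$ meets each of the two arcs between these points once, so $L(\zeta_j)$ changes sign once along the list. There are therefore constants $\eta$ and $c>0$ such that $L(\zeta_j)(\eta-H_j')\ge c$ throughout the window, for all $j\in T$. At any zero of $L(\zeta)=\sum_j\rho_jL(\zeta_j)$ in the window,

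$$r^{-p-1}\,\partial_\theta L(\zeta)=\sum_j\rho_jL(\zeta_j)(\eta-H_j')+o(1)\ge c+o(1).$$

So, for large $r$, the path of $\zeta$ crosses the line exactly once in the window.

Join the ends of this path to the first and last listed points by short segments. Its homotopy class in $\mathbb C\setminus\{q\}$ is determined by the side of $q$ on which it crosses the line. The crossing point lies within $o(1)$ of the segment $\{L=0\}\cap\operatorname{conv}\{\zeta_j:j\in T\}$. The ends of this segment are the crossing points of the corresponding pieces of $\Gamma$ and $\Gamma^*$, and neither is $q$. For large $r$, the path is therefore homotopic to one of these two pieces.

Replacing a piece of $\Gamma$ by the corresponding piece of $\Gamma^*$ adds the clockwise boundary of a convex polygon, which cannot increase a winding number. The full circle meets each tie twice, and the lemma follows. ∎

### C.4 Examples and Gaussian weights

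Suppose the weights are nonparallel and have equal norms. The leader is then the unit whose $h_j$ has the nearest zero. All ties are double, $m=n$, and $\tau=n-2$.

Now add a very long weight whose $h_j$ vanishes at an angle that is neither a tie nor an existing zero. This creates exactly two new double ties, so it leaves $\tau$ unchanged. Starting from $k+2$ weights of equal norm and repeating this step gives $\tau=k$ for any $0\le k\le n-2$. This completes the proof of Theorem 1.

For (3), take standard Gaussian weights; the variance does not affect $m$. Each pair has two candidate ties, orthogonal to $w_i\mp w_j$. Since $w_i+w_j$ and $w_i-w_j$ are independent, the common value $h$ at a candidate is distributed as $|\mathcal N(0,\tfrac12)|$. Each other unit independently exceeds it with probability $\operatorname{erfc}(h/\sqrt2)$. Therefore

$$\mathbb Em=\frac{2n(n-1)}{\sqrt\pi}\int_0^\infty e^{-h^2}\operatorname{erfc}(h/\sqrt2)^{n-2}\,dh .$$

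By log-concavity, $\operatorname{erfc}(h/\sqrt2)\le e^{-h\sqrt{2/\pi}}$, with equality to first order at zero. Substituting $h=u/n$ and using dominated convergence gives $\mathbb Em\sim\sqrt2\,n$, which proves (3).

## Appendix D. Derivation of the saturated limit

In this appendix, $c$ and $C$ denote positive constants that may depend on $\phi$ and the parameters, but not on $x$ or on $\lambda\ge1$. Condition (2) implies, for $0\le s\le t$,

$$|U'(t)|\le C(1+t)^p,\qquad U(t)-U(s)\ge c(1+t)^p(t-s)-C. \tag{D.1}$$

In particular, both $f(t)=\phi'(t)$ and $f(t)=(1+t)^p\phi'(t)$ satisfy $f(t)\le Cf(s)$.

### D.1 Localization

Let $t_1\le\dots\le t_n$ be the numbers $|z_j(x)|$ in increasing order, and put $\Lambda=(1+\lambda t_{d+1})^p$.

**Lemma 7.** *Assume (2), (G1) and (G2), with arbitrary biases. At gain $\lambda$,*

$$|R|\sqrt{\det g}\le C\lambda^d\Lambda^2\exp\Big(-c\lambda\sum_{k\le d-2}t_k-c\lambda\Lambda\,(t_{d+1}-t_{d-1})\Big). \tag{D.2}$$

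*Hence $S_\pm$ are finite, and the mass of $|R|\,dV$ outside any fixed neighborhood of the junctions tends to zero.*

*Proof.* At gain $\lambda$, the density is $\lambda^d$ times the right side of (B.1), evaluated with the original minors and with preactivations $\lambda z_j$. Number the units in sorted order and put $e_k=\phi'(\lambda t_k)$. By (G1), $D\ge c(e_1\cdots e_d)^2$.

A nonzero term of (B.1) has $i,j\in B\setminus A$, so $|A\cap B|\le d-2$. The sorted multiset union of $A$ and $B$ is thus entrywise at least

$$(1,1,\dots,d-2,d-2,\ d-1,\ d,\ d+1).$$

If $k$ is its largest entry, then $|U_i'U_j'|\le C(1+\lambda t_k)^{2p}$. By the remark after (D.1), the term is at most

$$C\Lambda^2(e_1\cdots e_{d-2})^4(e_{d-1}e_de_{d+1})^2 .$$

Dividing by $D^{3/2}$ leaves $C\Lambda^2e_1\cdots e_{d-2}\,e_{d+1}^2/(e_{d-1}e_d)$. Now (D.1) gives (D.2).

The continuous function $\Delta=\sum_{k\le d-2}t_k+(t_{d+1}-t_{d-1})$ vanishes exactly at junctions. For each of the finitely many orderings and sign patterns of the $z_j$, it is the sum of the absolute values of $d$ affine functions. Their gradients are independent by (G1) and (G2), so $\Delta\ge c|x|-C$. Outside a neighborhood of the junctions, it follows that $\Delta\ge c(1+|x|)$. Both remaining claims follow from (D.2) and $1\le\Lambda\le C\lambda^p(1+|x|)^p$. ∎

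### D.2 The mass at a junction

*Proof of Theorem 2.* Fix a junction on $P_I$, and label its three tied units $T=\{1,2,3\}$. Flip their signs so that $z_1=z_2=z_3=h$ there. By (G3), $h>0$, and every unit outside $I\cup T$ has $|z_j|>h$.

By (G2), we may use $(z_I,\,z_1-z_3,\,z_2-z_3)$ as affine input coordinates. The three gradients along $P_I$ are then

$$u_3=-(\beta_1,\beta_2),\qquad u_1=u_3+(1,0),\qquad u_2=u_3+(0,1).$$

Their minors are $\det(u_2,u_3)=\beta_1$, $\det(u_3,u_1)=\beta_2$ and $\det(u_1,u_2)=\beta_3$.

On a small fixed neighborhood of the junction, substitute

$$y_l=\lambda z_l\quad(l\in I),\qquad \xi_j=\lambda U'(\lambda h)(z_j-z_3)\quad(j=1,2).$$

Then $dx=\lambda^{-d}U'(\lambda h)^{-2}\,dy\,d\xi$. For large $\lambda$, both $\Lambda$ and $U'(\lambda h)$ are comparable to $\lambda^p$ on this neighborhood. So (D.2) bounds the density of $|R|\,dV$ in the new variables by $Ce^{-c|y|-c|\xi|}$.

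Fix $(y,\xi)$ and put $\epsilon=a_3$. By (2) and the mean value theorem, $U'(\lambda z_j)/U'(\lambda h)\to1$ for $j\in T$, and $a_j/\epsilon\to e^{-2\xi_j}$ for $j=1,2$. Both $\epsilon$ and the ratios $a_k/\epsilon$ for $k\notin I\cup T$ are $O(e^{-c\lambda})$, while every factor $U'$ is $O(\lambda^p)$. Thus

$$\frac{D}{\epsilon^2a_I}\to\beta_3^2e^{-2\xi_1-2\xi_2}+\beta_1^2e^{-2\xi_2}+\beta_2^2e^{-2\xi_1}.$$

In each nonzero term of (B.1), the product $a_Aa_B$ has at least three factors from outside $I$. If it has exactly three, then $A\cap B=I$ and the three are distinct. The only terms that are not $o(\epsilon^3)$ therefore have $A=I\cup\{k\}$ and $B=I\cup\{i,j\}$ with $\{i,j,k\}=T$. Summing these as in (B.2) and using $\sum_j\beta_j=1$, the density converges to

$$\prod_{l\in I}\phi'(y_l)\cdot\frac{2\beta_1\beta_2\beta_3\,e^{-2\xi_1-2\xi_2}}{\big(\beta_3^2e^{-2\xi_1-2\xi_2}+\beta_1^2e^{-2\xi_2}+\beta_2^2e^{-2\xi_1}\big)^{3/2}} .$$

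By dominated convergence, it also converges in $L^1$. The limit has the sign of $\beta_1\beta_2\beta_3$ everywhere. With $X_j=|\beta_j/\beta_3|e^{\xi_j}$, its absolute integral is

$$2\ell^{d-2}\int_0^\infty\!\!\int_0^\infty\frac{dX_1\,dX_2}{(1+X_1^2+X_2^2)^{3/2}}=\pi\ell^{d-2}.$$

Together with Lemma 7, this proves the theorem. ∎

For the volume, $\sqrt{\det g}$ lies between the maximum and the sum of the functions $\lambda^d|M_B|\sqrt{a_B}$. Each of these has integral $\ell^d$ and concentrates at the point where $z_j=0$ for all $j\in B$. These points are distinct by (G3), so each receives volume $\ell^d$ in the limit.

### D.3 Counting junctions

*Proof of Theorem 3.* Fix $I$ and put $n'=n-d+2$. The zero sets of the remaining units cut $P_I$ in $n'$ lines in general position. This arrangement has $\binom{n'}2$ crossings and $\binom{n'-1}2$ bounded cells. Let $\mu=\min_{j\notin I}|z_j|$ on $P_I$. For $k=0,1,2$, let $v_k$ be the number of junctions on $P_I$ with exactly $k$ negative coefficients $\beta_j$. The plane carries $v_0+v_2$ positive junctions and $v_1$ negative ones.

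We first show that

$$v_0=\binom{n'-1}2. \tag{D.3}$$

The function $\mu$ is concave and nonnegative on each cell. A junction with all $\beta_j>0$ is a strict local maximum, and hence the unique maximum in its cell. That cell is bounded, because a nonnegative concave function cannot decrease along a ray. Conversely, $\mu$ has an interior maximum in each bounded cell. At this point, zero lies in the convex hull of the gradients of the minimizing $|z_j|$. Any two of these gradients are independent, so there are three, and all $\beta_j>0$. This proves (D.3).

Next consider the set where the minimum defining $\mu$ is attained at least twice. It is a graph whose nodes are the crossings and the junctions. Its edges lie on the lines $z_i=\pm z_j$, and $\mu$ is affine and nonconstant along each edge. Orient each edge toward increasing $\mu$. Since $\mu\ge0$, every edge starts at a node.

A crossing has four edges, all outgoing. A junction has three edges, one for each tied unit $k$, along which $|z_k|$ exceeds the other two. Near the junction, $\sum_j\beta_j|z_j|$ equals a constant $h$. On the edge for $k$ we therefore have

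$$\mu=h-\beta_k(|z_k|-\mu),$$

so this edge is outgoing exactly when $\beta_k<0$.

By (G2), every tie in the sense of §3 is double. The direction of an unbounded edge is a tie, and each of the $m$ ties gives exactly two unbounded edges, in opposite directions. Summing outdegree minus indegree over the nodes yields

$$4\binom{n'}2-3v_0-v_1+v_2=2m .$$

Combining this with (D.3),

$$v_0-v_1+v_2=2m-4(n'-1)=-2\tau_I .$$

By (G3), each junction lies on only one plane $P_I$. Summing over $I$ and applying Theorem 2 gives the first two claims. Lemma 5 gives $0\le\tau_I\le n-d$, so $0\le\lim(-S/S_+)\le4/(n-d+1)$. This is the stated bound on $S_+/S_-$.

In both equality cases, the restricted weights on each $P_I$ have equal norms for some inner product. (Three spanning vectors in a plane that sum to zero are a linear image of an equilateral triple.) Then $\tau_I=n-d$ by Appendix C.4. Also $v_2=0$, since $\beta_1,\beta_2<0$ would make

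$$u_3=\frac{|\beta_1|u_1+|\beta_2|u_2}{1+|\beta_1|+|\beta_2|}$$

strictly shorter than $u_1$ and $u_2$. Both lower bounds are thus equalities. These cases are compatible with (G2), because three distinct points on a circle are never collinear. ∎

## Appendix E. Networks with positive total curvature

### E.1 An exact formula for four units

Let $d=3$, let $\phi$ satisfy (2), and take zero biases. Choose spanning weights with $\sum_{j=1}^4\kappa_jw_j=0$, where the $\kappa_j$ are positive and none is the sum of two others. Then (G1) and (G2) hold, so $S_\pm$ are finite by Lemma 7.

Let $\nu$ be the number of triples among $\kappa_1,\dots,\kappa_4$ that are the side lengths of a triangle. Define the even functions of $t$

$$N_j(t)=\frac{\kappa_j}{\phi'(t/\kappa_j)},\qquad E_j(s,t)=\int_{sN_j(t)}^\infty e^{-u^2}du\qquad(s>0).$$

Below, primes and convolutions refer to $t$.

**Lemma 8.** *Under these assumptions,*

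$$S=-2\pi\ell\nu+\frac{16}{\sqrt\pi}\int_0^\infty\!\!\int_{\mathbb R}(E_1*E_2)'\,(E_3*E_4)'\,dt\,ds. \tag{E.1}$$

*Proof.* Put $t_j=\kappa_jz_j$, so that $dt_j/d\Phi_j=N_j(t_j)$. The feature manifold is the level set $\sum_jt_j(\Phi_j)=0$ in $\mathbb R^4$. The defining function has gradient $N=(N_j)$ and diagonal Hessian with entries $N_jN_j'$. The Gauss equation gives

$$R=|N|^{-4}\sum_{i\ne j}N_iN_i'N_jN_j'\,\big(|N|^2-N_i^2-N_j^2\big),$$

and $dV=|N|\prod_jN_j^{-1}\,dt_1dt_2dt_3$. Therefore

$$R\,dV=|N|^{-3}\sum_{(i,j,k,l)}N_i'N_j'\,\frac{N_k}{N_l}\ dt_1dt_2dt_3,$$

where the sum runs over the permutations of $(1,2,3,4)$.

As $\epsilon\downarrow0$, the integral $\frac4{\sqrt\pi}\int_\epsilon^\infty s^2e^{-s^2|N|^2}ds$ increases to $|N|^{-3}$. Put $F_j=N_j^{-1}e^{-s^2N_j^2}$, and note that

$$E_j'=-sN_j'e^{-s^2N_j^2},\qquad \partial_sE_j=-N_je^{-s^2N_j^2},\qquad \partial_sF_j=2s\,\partial_sE_j .$$

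For $s\ge\epsilon$, these functions decay rapidly in both variables, which justifies the interchanges below. Since $|R|\,dV$ is integrable, dominated convergence gives

$$S=-\frac4{\sqrt\pi}\lim_{\epsilon\to0}\int_\epsilon^\infty\sum_{(i,j,k,l)}(E_i*E_j*\partial_sE_k*F_l)''(0)\,ds .$$

Let $E=E_1*E_2*E_3*E_4$, and let $E_{\hat l}$ be the same convolution with $E_l$ omitted. Before the two derivatives in $t$ are taken, the sum equals

$$2\sum_l\partial_sE_{\hat l}*F_l=2\,\partial_s\Big(\sum_lE_{\hat l}*F_l-2sE\Big)+4E .$$

Hence

$$S=\lim_{\epsilon\to0}\bigg\{\frac8{\sqrt\pi}\Big[\sum_l(E_{\hat l}''*F_l)(0)-2sE''(0)\Big]_{s=\epsilon}-\frac{16}{\sqrt\pi}\int_\epsilon^\infty E''(0)\,ds\bigg\}. \tag{E.2}$$

We now let $s\to0$. We have $0\le E_j\le\sqrt\pi/2$. Each $N_j$ is eventually increasing in $|t|$ and grows at least exponentially, so $\|E_j'\|_1=O(1)$ and $\|E_j\|_1=O(\log(1/s))$. Thus $E''(0)=O(\log(1/s))$. The term $sE''(0)$ tends to zero, and the last integral in (E.2) converges. By evenness,

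$$-E''(0)=\int_{\mathbb R}(E_1*E_2)'\,(E_3*E_4)'\,dt .$$

It remains to evaluate the sum over $l$. For small $s$, define $L>0$ by $\phi'(L)=s$, so that $L\to\infty$. For any $\delta>0$, (D.1) shows that $sN_j\to0$ uniformly on $|t|\le(1-\delta)\kappa_jL$, and that $sN_j\to\infty$ uniformly on $|t|\ge(1+\delta)\kappa_jL$.

After rescaling $t$ by $L$, the function $E_j$ therefore tends to $\frac{\sqrt\pi}2\mathbf 1_{[-\kappa_j,\kappa_j]}$, uniformly away from $\pm\kappa_j$. The measure $E_j'\,dt$ tends to $\frac{\sqrt\pi}2(\delta_{-\kappa_j}-\delta_{\kappa_j})$, and its total variation concentrates at these two points. So $E_{\hat l}''=E_i'*E_j'*E_k$ converges boundedly, at each fixed $t$, to

$$2\Big(\frac{\sqrt\pi}2\Big)^3\Big(\mathbf 1_{\kappa_i+\kappa_j<\kappa_k}-\mathbf 1_{|\kappa_i-\kappa_j|<\kappa_k}\Big).$$

This equals $-\pi^{3/2}/4$ if the triple forms a triangle, and $0$ otherwise. Finally, $F_l$ increases to $1/N_l$, whose integral is $\ell$. The sum over $l$ in (E.2) therefore contributes $-2\pi\ell\nu$. ∎

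### E.2 Proof of Theorem 4

It suffices to build three-dimensional examples and take products. Adding units that depend only on a new input coordinate forms a Riemannian product with an interval. This multiplies $S_\pm$ by the length of the interval.

**(a)** Take $\kappa=(1,2,4,8)$, which gives the stated network up to the sign of its last unit. No triple forms a triangle, so $\nu=0$. For a standard sigmoid, each $E_j$ is even and has negative derivative for $t>0$. Hence, for $t>0$,

$$(E_i*E_j)'(t)=\int_0^\infty E_i'(u)\big[E_j(t-u)-E_j(t+u)\big]\,du<0 .$$

These derivatives are odd, so the integrand in (E.1) is positive for all $t\ne0$. Thus $S>0$. Each further coordinate multiplies $S$ by $\ell$.

**(b)** Fix a spacing $P$ so large that the periodic function $\bar a_\infty(t)=\sum_{k\in\mathbb Z}\phi'(t-kP)^2$ is nonconstant. Take $\kappa=(1,1,1,1)$, and replace each unit by $2K+1$ copies with biases $kP$ for $|k|\le K$. The metric is then that of four bias-free units with an activation $\psi$ given by

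$$\psi'(t)^2=\bar a_K(t)=\sum_{|k|\le K}\phi'(t-kP)^2 .$$

This activation satisfies (2). Its range has length $\ell_K$ with $cK\le\ell_K\le CK$, where constants are now independent of $K$. All four $E_j$ coincide, so Lemma 8 and Plancherel's theorem give

$$S=-8\pi\ell_K+\frac8{\pi^{3/2}}\int_0^\infty\!\!\int_{\mathbb R}\xi^2\,|\widehat E_1(s,\xi)|^4\,d\xi\,ds. \tag{E.3}$$

Write $E_1=f_s(\bar a_K)$, where $f_s(a)=\int_{s/\sqrt a}^\infty e^{-u^2}du$ and $f_s(0)=0$. For $1\le s\le2$, the functions $f_s$ are strictly increasing and uniformly Lipschitz. The exponential decay of $\phi'$ gives $\|\bar a_K-\bar a_\infty\mathbf 1_{[-KP,KP]}\|_1=O(1)$ and $\|t\,\bar a_K\|_1=O(K^2)$. Therefore

$$\big\|E_1-f_s(\bar a_\infty)\mathbf 1_{[-KP,KP]}\big\|_1=O(1),\qquad \|tE_1\|_1=O(K^2).$$

The periodic function $f_1(\bar a_\infty)$ is nonconstant, so it has a nonzero Fourier coefficient at some frequency $\xi_0\ne0$. By continuity, this coefficient stays bounded away from zero for $s$ in some interval $[1,1+\delta]$.

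For such $s$ and large $K$, the first estimate gives $|\widehat E_1(s,\xi_0)|\ge cK$. The second gives $|\partial_\xi\widehat E_1|\le CK^2$. Hence $|\widehat E_1|\ge cK/2$ on an interval about $\xi_0$ whose length is of order $1/K$. The integral in (E.3) is thus at least a constant times $K^3$, while the negative term is $O(K)$. So $S\ge c'K^3$ for large $K$.

Use the same $2K+1$ units on each of the other $d-3$ coordinates. The resulting network has width $(d+1)(2K+1)$ and satisfies $S\ge c'K^3\ell_K^{d-3}\ge c''K^d$. Choosing $K$ as large as the width $n$ allows completes the proof. ∎
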